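# Decision Trees for Box Partitions in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beimel and Kushilevitz learn unions of $t$ disjoint boxes in $\{0,\ldots,\ell-1\}^n$ in time $\mathrm{poly}(n,t,\log\ell)$, with multiplicity automata as hypotheses. We determine the cost of requiring a decision tree instead, for targets that are constant on the parts of a partition of the domain into $t$ boxes. When the dimension is unrestricted, the worst-case number of leaves is $t^{\Theta(\log t)}$. We prove: (1) Every such function has a tree with comparison nodes and at most $t^{1+(\ln t)/2}$ leaves, for all $n$ and $\ell$. If the boxes cover the domain but may overlap, $t^{2\ln t}$ leaves suffice ($t\ge3$). (2) Some such functions, with $\ell=2$ and $n\le t$, require size $t^{\Omega(\log t)}$ even from read-once branching programs. (3) For decision trees, a $t^{\Omega(\log t)}$ bound holds even for agreeing with the target with probability $1/2+t^{-\Omega(1)}$ under an explicit distribution. All bounds are unconditional.

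**Key Words.** Boxes, Decision trees, Exact learning, Subcube partitions, Read-once branching programs, Lower bounds.

## 1. Introduction

Unions of boxes extend DNF formulae to attributes with many ordered values. Beimel and Kushilevitz [2] showed that unions of $t$ disjoint boxes in $\{0,\ldots,\ell-1\}^n$ can be learned from membership and equivalence queries in time $\mathrm{poly}(n,t,\log\ell)$. Their main application is to decision trees with comparison nodes. Their hypothesis, however, is a multiplicity automaton. We ask whether the output can be a decision tree, or at least a read-once branching program.

For arbitrary disjoint boxes a tree may need exponential size, simply because the negative points may be hard to cover by boxes (Remark 3.5). The question becomes substantial when this obstacle is removed. We therefore assume that the whole domain is partitioned into $t$ boxes, each entirely positive or entirely negative. The leaves of a decision tree form such a partition, and the analysis of [2] uses no other property of trees.

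Earlier work leaves gaps on both sides, even for $\ell=2$. (1) Upper bounds: Ehrenfeucht and Haussler [6] showed that $n^{O(\log^2t)}$ leaves suffice, also when the boxes overlap. For partitions, Filmus et al. [7] give $2^{O(\log^3t)}$. In fixed dimension, Hershberger, Suri, and Tóth [10] give $O(t^{(n+1)/3})$ for partitions and any $\ell$. (2) Lower bounds: Jukna et al. [11] proved $t^{\Omega(\log t)}$ for overlapping boxes. For partitions, work of Savický [13], of Göös, Pitassi, and Watson [9], and of Ambainis, Kokainis, and Kothari [1] leads to $t^{(\log t)^{1-o(1)}}$; see also [7].

We close both gaps, up to the constant in the exponent:

1. Every partition into $t$ boxes is refined by a decision tree with at most $t^{1+(\ln t)/2}$ leaves. If the boxes cover the domain but may overlap, the function has a tree with at most $t^{2\ln t}$ leaves, for $t\ge3$. This removes the factor $\log n$ from the exponent in [6], matches [11], and holds over every alphabet.

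2. There are partitions into $t$ boxes, with $\ell=2$ and $n\le t$, whose functions require read-once branching programs of size $t^{\Omega(\log t)}$. For trees this improves the bound obtained from [1] to the optimal order. For read-once programs we know of no earlier superpolynomial bound for partitions. As a consequence, hitting formulae can be superpolynomially hard for regular resolution. The corresponding question for general resolution was left open in [7], and we do not settle it.

3. For decision trees, the lower bound holds even for weak approximation under an explicit distribution. It therefore applies to PAC learning as well.

In Section 3 we prove the upper bounds. The idea is that if no comparison makes enough progress, then some product distribution gives every box probability less than $1/t$. In Section 4 we construct a partition in which every box fixes at most two variables to 1, although a tree must read $\Omega(\log t)$ ones to find the box. In Section 5 we add pointers that force a read-once program to remember what it has read.

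## 2. Preliminaries

2.1. *Classes of Boxes.* Let $[\ell]=\{0,\ldots,\ell-1\}$. A *box* in $[\ell]^n$ is a product of $n$ nonempty intervals. For $\ell=2$ it is a subcube.

A function $f\colon[\ell]^n\to\{0,1\}$ belongs to $\mathrm{COVER}_t$ if $[\ell]^n$ is the union of at most $t$ boxes on each of which $f$ is constant. It belongs to $\mathrm{PART}_t$ if these boxes can be chosen pairwise disjoint. The class $\mathrm{PART}_t$ is contained in the class $\text{DISJ-BOX}_t$ of unions of at most $t$ disjoint boxes. By Theorem 4.4 of [2], the latter is exactly learnable in time $\mathrm{poly}(n,t,\log\ell)$ from membership and equivalence queries.

2.2. *Classes of Hypotheses.* A *decision tree* has a comparison "$x_i\ge\theta$?" at each internal node and a label at each leaf. Its size is its number of leaves.

A *read-once branching program* is a rooted acyclic graph with labeled sinks. Each other node reads a variable and has one outgoing edge for each value, and no path reads a variable twice. Its size is its number of nodes. For $\ell=2$, removing redundant comparisons from a tree of size $S$ gives a read-once program of size less than $2S$.

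*Notation.* Let $Q=\prod_i[\alpha_i,\omega_i]$ be a box. A *cut* of $Q$ is a pair $(i,\theta)$ with $\alpha_i<\theta\le\omega_i$. Its *lower half* is $Q\cap\{x_i<\theta\}$ and its *upper half* is $Q\cap\{x_i\ge\theta\}$.

Let $B$ be a box that meets $Q$, and write $B\cap Q=\prod_i[a_i,b_i]$. The set $\mathcal H(B)$ consists of the upper half of $(i,a_i)$ whenever $a_i>\alpha_i$, and the lower half of $(i,b_i+1)$ whenever $b_i<\omega_i$. Two disjoint boxes have disjoint sides in some coordinate. Hence:

$$\text{if a box }B'\text{ meets }Q\text{ and is disjoint from }B,\text{ then }B'\text{ misses some }H\in\mathcal H(B).\tag{1}$$

We write $\log$ for the logarithm to base 2.

## 3. Building a Tree Using Product Distributions

The argument of [6], like the related argument of Fredman and Khachiyan [8], starts from a box of large uniform measure. We instead fit the measure to the progress made by the available cuts.

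LEMMA 3.1. *Let $Q$ be a box covered by $s$ boxes, each of which meets $Q$. Assign to every half $H$ of $Q$ a number $\gamma(H)\in[0,1]$, such that $H\subseteq H'$ implies $\gamma(H)\le\gamma(H')$. Suppose that each of the $s$ boxes $B$ satisfies*

$$\prod_{H\in\mathcal H(B)}\gamma(H)<\frac1s .$$

*Then the two halves $H,H'$ of some cut satisfy $\gamma(H)+\gamma(H')<1$.*

PROOF. Suppose not. Choose $x\in Q$ with independent coordinates, so that $\Pr[x\in H]=\gamma(H)$ for every lower half $H$. This is possible because, in each coordinate, the prescribed values of $\Pr[x_i<\theta]$ lie in $[0,1]$ and are nondecreasing in $\theta$. For the complementary upper half $H'$ we get $\Pr[x\in H']=1-\gamma(H)\le\gamma(H')$.

For every interval,

$$\Pr[a_i\le x_i\le b_i]=\Pr[x_i\le b_i]-\Pr[x_i<a_i]\le\Pr[x_i\le b_i]\cdot\Pr[x_i\ge a_i].$$

Multiplying over the coordinates gives $\Pr[x\in B]\le\prod_{H\in\mathcal H(B)}\gamma(H)<1/s$ for each of the $s$ boxes. This is impossible, since they cover $Q$. $\square$

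Fix a partition of $[\ell]^n$ into boxes. Let $s(Q)$ be the number of parts that meet $Q$, and let $\Phi(s)=s^{1+(\ln s)/2}$. Figure 1 describes the construction of the tree.

> ALGORITHM SPLIT$(Q)$
>
> 1. If $s(Q)=1$, return a leaf.
> 2. Choose a cut of $Q$ whose halves $H,H'$ minimize $\Phi(s(H))+\Phi(s(H'))$.
> 3. Return a node for this cut, with subtrees SPLIT$(H)$ and SPLIT$(H')$.

Fig. 1. Refining a partition to a decision tree.

THEOREM 3.2. *For every partition of $[\ell]^n$ into $t$ boxes there is a decision tree with at most $t^{1+(\ln t)/2}$ leaves, each contained in one part.*

PROOF. We show, by induction on $|Q|$, that SPLIT$(Q)$ has at most $\Phi(s(Q))$ leaves. This is clear if $s(Q)=1$. Let $s=s(Q)\ge2$ and $\sigma=\ln s$, and define $\gamma(H)=\Phi(s(H))/\Phi(s)$.

For a half $H$ put $p_H=1-s(H)/s$ and $\kappa=-\ln(1-p_H)$. Then $0\le\kappa\le\sigma$. The inequality $1-e^{-\kappa}\le\kappa/(1+\kappa/2)$ gives

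$$\begin{aligned}-\ln\gamma(H)&=\kappa\left(\sigma+1-\frac\kappa2\right)\\&\ge p_H\left(1+\frac\kappa2\right)\left(\sigma+1-\frac\kappa2\right)\\&=p_H\left(\sigma+1+\frac\kappa2\Big(\sigma-\frac\kappa2\Big)\right)\ \ge\ p_H(\sigma+1).\end{aligned}$$

Let $B$ be a part that meets $Q$. By (1), $\sum_{H\in\mathcal H(B)}p_H\ge(s-1)/s$. Since $\sigma+1<s$,

$$\prod_{H\in\mathcal H(B)}\gamma(H)\le e^{-(\sigma+1)(1-1/s)}<e^{-\sigma}=\frac1s .$$

By Lemma 3.1, the cut chosen in Step (2) satisfies $\Phi(s(H))+\Phi(s(H'))<\Phi(s)$. The induction hypothesis completes the proof. $\square$

The same lemma handles overlapping boxes.

THEOREM 3.3. *For $t\ge3$, every function in $\mathrm{COVER}_t$ has a decision tree with at most $t^{2\ln t}$ leaves.*

PROOF. Fix a cover, and put $\lambda=\ln t\ge1$. Let $P(Q)$ be the number of positive boxes that meet $Q$ times the number of negative boxes that meet $Q$. If $P(Q)=0$, the function is constant on $Q$ and one leaf suffices. We show, by induction on $|Q|$, that otherwise $2P(Q)^\lambda$ leaves suffice.

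Let $P=P(Q)>0$ and $\gamma(H)=(P(H)/P)^\lambda$. Consider a box $B$ of the cover that meets $Q$. Among the boxes of the opposite label that meet $Q$, let $p_H$ be the fraction that miss $H$. These boxes are disjoint from $B$, so $\sum_{H\in\mathcal H(B)}p_H\ge1$ by (1). Therefore

$$\prod_{H\in\mathcal H(B)}\gamma(H)\le\prod_{H\in\mathcal H(B)}(1-p_H)^\lambda<e^{-\lambda}=\frac1t .$$

Lemma 3.1 gives a cut with $P(H)^\lambda+P(H')^\lambda<P^\lambda$.

If both $P(H)$ and $P(H')$ are positive, the claim follows by induction. If exactly one is positive, we use at most $1+2(P-1)^\lambda\le2P^\lambda$ leaves. If neither is positive, we use $2\le 2P^\lambda$ leaves. Finally, $2P([\ell]^n)^\lambda\le2(t^2/4)^\lambda\le t^{2\lambda}$. $\square$

REMARK 3.4. A threshold can be raised to the next value of the form $a_i$ or $b_i+1$ without increasing $s(H)$ or $s(H')$. Thus Step (2) needs to examine at most $2nt$ cuts, in the spirit of the sensitive letters of [2].

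REMARK 3.5. The assumption on the negative points is necessary. Consider the sink function (see, e.g., [5]), whose Boolean variables orient the edges of the complete graph on $t\ge3$ vertices. The events "$v$ is a sink" are $t$ disjoint subcubes. A subcube that avoids all of them fixes an outgoing edge at every vertex, so it has measure at most $2^{-t}$. The negative points have measure $1-t2^{1-t}$. Hence every tree has at least $2^t-2t$ leaves.

## 4. Constructing a Hard Partition

In this section and the next, $\ell=2$ and $r\ge8$ is even. The variables correspond to red and blue points, which carry a horizontal order and a vertical order.

DEFINITION 4.1. A *cell* is a string in $\{0,1,2\}^r$. Two cells are compared at the first position where they differ. From left to right the digits are ordered $0,1,2$. From top to bottom they are ordered $1,2,0$.

Each cell $u$ has two *blocks*, $(u,\mathrm{red})$ and $(u,\mathrm{blue})$. A block consists of $M=2^r$ points of its color, with indices in $[M]$. Points in different cells are ordered as their cells are. Inside a cell, both orders list the red points by index and then the blue points by index. In particular, the red points of a cell are above and to the left of its blue points.

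There are $N=2\cdot6^r$ points. Given $x\in\{0,1\}^N$, a point $p$ is *present* if $x_p=1$. A set of points is *crossing* if it contains a red point to the left of a blue point.

Sweep the present points from top to bottom. The *stop point* of $x$ is the point whose arrival first makes the swept set crossing, and the *stop cell* is its cell. Let $g_r(x)$ be the parity of the index of the stop point, or 0 if there is no stop point.

The stop point is certified by two present points together with the absence of others. This resembles the way in which the bases of an LP-type problem partition the cube (see [4]).

LEMMA 4.2. *The cube $\{0,1\}^N$ can be partitioned into at most $N^2$ subcubes, on each of which the stop point is fixed or does not exist. Each subcube fixes at most two variables to 1.*

PROOF. We classify the inputs, and check that every nonempty class is a subcube.

Suppose the stop point is a blue point $q$. Let $p$ be the leftmost present red point above $q$. Then $p$ is to the left of $q$. The inputs that give this pair $(p,q)$ are exactly those in which:

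- $p$ and $q$ are present;
- every red point above $q$ and to the left of $p$ is absent;
- every blue point above $q$ and to the right of $p$ is absent.

Indeed, given the first two conditions, the third says that the present points above $q$ are not crossing.

If the stop point is a red point $p$, let $q$ be the rightmost present blue point above $p$, and argue symmetrically. Each red–blue pair gives at most one class, since the lower of its two points must be the stop point.

If there is no stop point, classify $x$ by its leftmost present red point $p$. In this class $p$ is present, while the red points to its left and the blue points to its right are absent. One more class consists of the inputs with no present red point.

The number of classes is at most $(N/2)^2+N/2+1\le N^2$. $\square$

For distinct cells $u$ and $w$, call the block $(u,c)$ *harmless for $w$* if one of the following holds:

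- $u$ is below $w$;
- $c$ is red and $u$ is to the right of $w$;
- $c$ is blue and $u$ is to the left of $w$.

CLAIM 4.3. *Suppose that both blocks of $w$ contain a present point, and that all present points outside $w$ lie in blocks harmless for $w$. Then the stop point is the highest present blue point of $w$.*

PROOF. Call this point $q$. The present blue points above $q$ are in cells to the left of $w$. The present red points above $q$ are in $w$ or in cells to its right. Thus the present points above $q$ are not crossing. They include a red point of $w$, which is to the left of $q$. $\square$

The two orders were chosen so that a present point can be made harmless by fixing a single digit of $w$. Define

$$\delta(c,0)=\delta(c,2)=1\ \text{ for both colors }c,\qquad\delta(\mathrm{red},1)=0,\qquad\delta(\mathrm{blue},1)=2 .$$

CLAIM 4.4. *If $u$ and $w$ agree before position $i$ and $w_i=\delta(c,u_i)$, then $w_i\ne u_i$ and the block $(u,c)$ is harmless for $w$.*

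PROOF. If $u_i\in\{0,2\}$, then $u$ is below $w$. If $u_i=1$, then $u$ is to the right of $w$ when $c$ is red, and to the left of $w$ when $c$ is blue. $\square$

We now define a distribution $\mathcal D_r$. Choose a cell $w$ uniformly. Independently, *mark* one uniformly chosen point in every block. The present points are the marked points of the two blocks of $w$ and of all blocks harmless for $w$.

By Claim 4.3, the stop point is the marked blue point of $w$. We call it the *key*. The next proof charges a tree for reading ones but not for reading zeros, as in the asymmetric games of [3].

THEOREM 4.5. *The function $g_r$ is in $\mathrm{PART}_t$ for $t=4\cdot36^r$. Every decision tree $T$ with $S$ leaves satisfies*

$$\Pr_{x\sim\mathcal D_r}[T(x)=g_r(x)]\le\frac12+e^{-r/18}+S\cdot2^{-r^2/6}.$$

PROOF. The first assertion follows from Lemma 4.2.

Let $E$ be the event that $T$ reads the key, and let $x^0$ be $x$ with the key changed to 0. Given $w$, the index of the key is uniform in $[M]$ and independent of $x^0$. Thus $\Pr[T(x^0)=g_r(x)]=1/2$. Outside $E$ we have $T(x)=T(x^0)$, so

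$$\Pr[T(x)=g_r(x)]\le\tfrac12+\Pr[E].$$

Let $Z$ be the number of distinct present points that $T$ reads. Only marked points are present, so any $k$ given points are all present with probability at most $M^{-k}$. Summing over the leaves,

$$\Pr[Z\ge r/6]\le S\cdot M^{-r/6}=S\cdot2^{-r^2/6}.$$

It remains to show that $\Pr[E\text{ and }Z<r/6]\le e^{-r/18}$. Fix all the marks, so that only $w$ is random. Let $\pi\in\{0,1,2\}^{i-1}$, where $1\le i\le r$, and let $V_\pi$ be the set of marked points in cells that begin with $\pi$.

Every variable outside $V_\pi$ has the same value for all $w$ that begin with $\pi$. Indeed, unmarked points are absent, and harmlessness depends only on the first position where two cells differ. Therefore the first point of $V_\pi$ that $T$ reads, if there is one, is the same for all these $w$. If it lies in the block $(u,c)$, put $d(\pi)=\delta(c,u_i)$. If there is no such point, put $d(\pi)=0$.

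Call position $i$ *costly* if $w_i=d(w_1\cdots w_{i-1})$. The number of costly positions is binomial with parameters $r$ and $1/3$.

Suppose that $E$ occurs. Then $T$ reads a point of $V_\pi$ for every proper prefix $\pi$ of $w$. If $i$ is costly, Claim 4.4 shows that the first point read in $V_{w_1\cdots w_{i-1}}$ is present, and that its cell first differs from $w$ at position $i$. Different costly positions thus give different present points, and $Z$ is at least the number of costly positions.

By Hoeffding's inequality, this number is less than $r/6$ with probability at most $e^{-2r/36}=e^{-r/18}$. $\square$

REMARK 4.6. Two ones per subcube are necessary for any gap. Suppose each of $t\ge2$ parts fixes at most one variable to 1. Then the part containing $(1,\ldots,1)$ has the form $\{x_i=1\}$. Reading $x_i$ and recursing on $\{x_i=0\}$ gives a tree with $t$ leaves.

## 5. Extending the Bound to Read-Once Programs

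A small read-once program computes $g_r$: it sweeps from top to bottom and remembers only the leftmost red point and the rightmost blue point. To prevent such forgetting, we let the stop cell point to an arbitrary variable. Pointers are a standard tool against read-once programs (see [14]). Here each cell has its own short pointer, which keeps the partition small.

DEFINITION 5.1. Let $b=3r+2$. For every cell $w$, add $b$ Boolean *address variables* $y_w$. The total number of variables is $n=N+b\cdot3^r\le4\cdot6^r$, so $2^b\ge n+2$. Let every string in $\{0,1\}^b\setminus\{0^b,1^b\}$ name a variable, in such a way that all $n$ variables are named.

If $x$ has no stop point, put $h_r(x,y)=0$. If its stop cell is $w$, put

$$h_r(x,y)=\begin{cases}1&\text{if }y_w=0^b,\\0&\text{if }y_w=1^b,\\\text{the value of the variable named by }y_w&\text{otherwise.}\end{cases}$$

Refine each subcube of Lemma 4.2 by fixing the address of its stop cell and then the named variable. This shows that $h_r\in\mathrm{PART}_t$ for $t=N^22^{b+1}=32\cdot288^r$.

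We identify a path from the root of a program with the partial assignment that it reads. A cell $w$ is *live* for a path if some extension of that assignment has stop cell $w$.

LEMMA 5.2. *Let $\rho,\rho'$ be paths from the root of a read-once program for $h_r$ that give different values to some variable $z$. Suppose that $w$ is live for $\rho$, and that neither path reads an address variable of $w$. Then the two paths end at different nodes.*

PROOF. Fix an extension of $\rho$ with stop cell $w$. For $a\in\{0,1\}^b$, let $X_a$ be this input with $y_w$ set to $a$. Let $X'_a$ be obtained from $X_a$ by overwriting it with $\rho'$.

Suppose the paths end at the same node. Both $X_a$ and $X'_a$ reach this node. From there on, the program reads no variable of $\rho'$, and the two inputs agree on all other variables. Thus $h_r(X_a)=h_r(X'_a)$ for every $a$. In particular, $h_r(X'_a)$ equals 1 at $a=0^b$ and 0 at $a=1^b$.

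The stop cell of $X'_a$ does not depend on $a$. If it does not exist or differs from $w$, then $h_r(X'_a)$ is either constant in $a$ or equal to one fixed bit of $a$. Both possibilities contradict the two values just found. Hence the stop cell is $w$.

Now choose an $a$ that names $z$. Then $h_r(X_a)=\rho(z)\ne\rho'(z)=h_r(X'_a)$, a contradiction. $\square$

Figure 2 describes a random walk through a program. We show that it has many outcomes, and that Lemma 5.2 applies to every two of them.

> PROCEDURE ANSWER
>
> 1. Independently, mark a uniform point in every block and give every address variable a uniform value. Let $\pi$ be the empty string. Start at the root.
> 2. Follow one edge from the current node:
>
>    (a) If the node reads an address variable, answer with its chosen value.
>
>    (b) If it reads the marked point of a block $(u,c)$, and $u$ begins with $\pi$, answer 1 and append $\delta(c,u_{|\pi|+1})$ to $\pi$.
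>
>    (c) Otherwise, answer 0.
> 3. Halt if $|\pi|=r/2$, or if $r^2/2$ address variables have been read. Otherwise go to Step (2).

Fig. 2. Choosing a random path in a read-once program.

CLAIM 5.3. *At every stage, every cell $w$ that begins with $\pi$ is live for the current path.*

PROOF. The cell $w$ also begins with every earlier value of $\pi$. By Claim 4.4, each point answered 1 therefore lies outside $w$, in a block harmless for $w$.

Neither marked point of $w$ has been read, since it would have been answered 1 in Step (2b). Make these two points present and all other unread points absent. By Claim 4.3, the stop cell is $w$. $\square$

THEOREM 5.4. *Every read-once branching program for $h_r$ has at least $2^{r^2/2}$ nodes.*

PROOF. By Claim 5.3, at least $3^{r/2}$ cells are live at every stage. Since $r\ge8$, this number exceeds $r^2$. In particular, some live cell has a completely unread address, so the value of $h_r$ is not yet determined. The procedure therefore never reaches a sink, and it halts in Step (3).

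Consider a path on which it halts. If $|\pi|=r/2$, then the path specifies the marks of $r/2$ blocks, so its probability is at most $M^{-r/2}=2^{-r^2/2}$. Otherwise the path specifies $r^2/2$ address variables, and again its probability is at most $2^{-r^2/2}$. Hence at least $2^{r^2/2}$ different paths occur.

The length of $\pi$ is the number of points answered 1, so the halting condition depends only on the path. Thus none of these paths is a prefix of another, and any two give different values to some variable.

Two such paths together read at most $r^2$ address variables. Hence some cell that is live for the first path has an address read by neither. By Lemma 5.2, all the paths end at different nodes. $\square$

We now collect the results.

THEOREM 5.5. *There is a constant $c>0$ such that the following hold for all sufficiently large $t$ and all $\ell\ge2$.*

1. *Some function in $\mathrm{PART}_t$, on $n\le t$ variables, requires size at least $t^{c\log t}$ from decision trees and from read-once branching programs.*
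2. *For some function in $\mathrm{PART}_t$, on $n\le t$ variables, and some distribution, every decision tree of size at most $t^{c\log t}$ has error at least $1/2-t^{-c}$.*
3. *The maximum, over all dimensions and all functions in $\mathrm{PART}_t$, of the smallest decision tree size is $t^{\Theta(\log t)}$. The same holds for $\mathrm{COVER}_t$.*

PROOF. Let $r$ be the largest even integer with $32\cdot288^r\le t$. For large $t$ we have $r\ge(\log t)/9$. For $\ell=2$, the first two assertions follow from Theorems 5.4 and 4.5.

For larger $\ell$, replace every variable $x_i$ by $\min(x_i,1)$. Subcubes become boxes, and a tree or program for the new function restricts to one on $\{0,1\}^n$.

The third assertion follows from the first, together with Theorems 3.2 and 3.3. $\square$

COROLLARY 5.6. *An exact learning algorithm for $\mathrm{PART}_t$ that outputs a decision tree or a read-once branching program needs time $t^{\Omega(\log t)}$, even for $\ell=2$ and $n\le t$, whatever queries it uses. For decision trees the same holds in the distribution-free PAC model with error $1/3$. Conversely, $\mathrm{poly}(n,t,\log\ell)$ membership and equivalence queries suffice to output a tree with at most $t^{1+(\ln t)/2}$ leaves, if computation is unrestricted.*

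PROOF. The lower bounds follow from Theorem 5.5, since the hypothesis must be written down. For the converse, identify the target by the algorithm of [2], and then search for a smallest tree. Theorem 3.2 bounds its size. $\square$

The matching upper bound concerns the size of the hypothesis. We do not give a learning algorithm that finds such a tree in time $t^{O(\log t)}\cdot\mathrm{poly}(n,\log\ell)$.

REMARK 5.7. An unsatisfiable *hitting formula* is a CNF formula in which every assignment falsifies exactly one clause. Its clauses are thus the negations of the parts of a subcube partition. Tree-like resolution refutations correspond to decision trees that find a falsified clause, and regular refutations correspond to read-once programs that do so [12]. For the partition of $h_r$, the falsified clause determines the value of $h_r$. Theorems 3.2 and 5.4 therefore show that the worst-case refutation size of hitting formulae with at most $t$ clauses is $t^{\Theta(\log t)}$, in both tree-like and regular resolution.
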